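# New Bounds for Unimodal and k-Modal Profit Maximization in Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve two guarantees of Chekuri et al. for broadcast scheduling with time-dependent profits. Online, their greedy algorithm is s-speed (1+1/s)-competitive. For unimodal profits, which include weighted throughput, we give a randomized s-speed algorithm with ratio 1+2^{−Ω(s)} against an oblivious adversary. The improvement is asymptotic in s. It is optimal up to the constant in the exponent, and no deterministic algorithm beats 1+1/s. Offline, they beat the ratio 1−1/e only for profits with one peak. We beat it for any fixed number k of peaks, with expected ratio 1−1/e+(1−o(1))/(2ek) as k grows. This matches the integrality gap of the natural LP to first order.

## 1 Introduction

A server that probes sensors for its clients can answer many queries with one probe, but the value of an answer depends on its timing. Chekuri, Gal, Im, Khuller, Li, McCutchen, Moseley and Raschid [7] modeled this as broadcast scheduling with a profit function for each request. Their model extends throughput maximization, where a request pays a fixed amount if it is served within its window.

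Offline throughput maximization is NP-hard [6]. Gandhi et al. [9] gave a 3/4-approximation, and Im and Sviridenko [11] a 0.7759-approximation. (A ratio of 5/6 was announced in [2], but the later papers [7, 11] take 3/4 as the previous record.) A reduction in [7] carries these ratios over to unimodal profits. For all other profit functions, [7] gives 1−1/e.

Online, the greedy algorithm is 2-competitive for throughput, which is optimal [15]. Under resource augmentation [14], the greedy algorithm MAPF is s-speed (1+1/s)-competitive for arbitrary profits [7, Theorem 5]. We know of no better earlier bound, even for throughput. When all requests are for different pages, Jeżabek [12] obtained the ratio 1+1/(2^s−1) deterministically. The difficulty in broadcasting is that an online server may spend many broadcasts on requests that the optimum serves together. We show that this rules out exponential convergence for deterministic algorithms, but not for randomized ones.

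### 1.1 Problem Definitions

Time consists of slots 1, 2, …. For an integer s, an *s-speed* schedule broadcasts at most s pages per slot. Request j asks for page p(j).

1. **MAX-THP.** Request j has a weight w_j > 0 and a window I_j = [a_j, d_j]. It earns w_j if p(j) is broadcast in I_j.
2. **MAX-PFT.** Request j has a non-negative profit function on the slots. It earns the largest value of this function over the broadcasts of p(j). A function is *k-modal* if, for every v > 0, the slots where it is at least v form at most k intervals. *Unimodal* means k = 1.

OPT denotes both an optimal offline 1-speed schedule and its value. Online, a request is revealed in full on arrival, and its profit is zero before then. An algorithm is *c-competitive* if its expected profit is at least OPT/c on every fixed instance.

### 1.2 Outline of Results

**Online algorithms.** Our main result, Theorem 2, is a randomized algorithm for unimodal MAX-PFT that earns (1−15·2^{−h})OPT in expectation at speed O(h). With the lower bounds of Section 4, it determines the best possible guarantees for both MAX-THP and unimodal MAX-PFT.

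| | Best ratio at speed s | Speed needed for ratio 1+ε |
|---|---|---|
| Deterministic | 1+1/s ([7] and Theorem 3) | ⌈1/ε⌉ |
| Randomized | 1+2^{−Θ(s)} (Theorems 2 and 4) | Θ(log(1/ε)) |

We have not optimized the constants. As stated, our bound overtakes that of MAPF only at speeds of about 4·10^5.

**Offline algorithms.** Theorem 1 improves the ratio 1−1/e for k-modal profits at unit speed, for every k ≥ 2. We do not improve the known unit-speed ratio for k = 1. Appendix A shows that this case has no PTAS unless P = NP.

## 2 Preliminaries

### 2.1 Slicing and Fractional Schedules

Suppose a profit function takes the positive values v_1 < … < v_r, and put v_0 = 0. Replace its request by r requests for the same page. The i-th has weight v_i − v_{i−1} and accepts the slots where the profit is at least v_i.

**Lemma 1 ([7]).** *This replacement preserves the value of every schedule.*

The replacement can be done online. We therefore consider weighted requests whose slot sets I_j are unions of at most k intervals. For a set X of requests, w(X) is its total weight.

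A *fractional schedule* gives an amount y_{p,t} ≥ 0 of service to page p in slot t. Its *load* is max_t Σ_p y_{p,t}. The *coverage* of j is x_j = min(1, Σ_{t∈I_j} y_{p(j),t}), and the *value* is F = Σ_j w_j x_j. The natural LP maximizes F subject to load at most 1.

### 2.2 Online Rounding

We use α-point rounding, a standard tool in broadcast scheduling [1, 3].

**Lemma 2.** *Let σ be a positive integer. A deterministic online fractional schedule of load at most σ and value F can be rounded online to a 2σ-speed schedule of expected value at least (1−e^{−σ/3})F.*

**Proof.** Cap each y_{p,t} at 1, which changes no coverage. Draw independent uniform α_p ∈ [0,1). Nominate p in slot t if the interval [Σ_{u<t} y_{p,u}, Σ_{u≤t} y_{p,u}) meets α_p + ℤ. Broadcast all nominees of a slot if there are at most 2σ of them.

Page p(j) is nominated within I_j with probability x_j. Condition on α_{p(j)} and consider the first such slot. The number of other nominees there is a sum of independent indicators with mean at most σ. By the Chernoff bound, it reaches 2σ with probability at most e^{−σ/3}. □

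### 2.3 Negative Association

We need the following facts about negatively associated (NA) random variables [8, 13].

- Indicators whose sum is at most 1 are NA.
- A union of independent NA families is NA.
- Functions of disjoint subfamilies of an NA family are NA if they are all non-decreasing or all non-increasing. If they are also non-negative, the expectation of their product is at most the product of their expectations.

## 3 Throughput and Profit Maximization

### 3.1 Offline Algorithms

Let y be an optimal LP solution. Add a dummy page so that Σ_p y_{p,t} = 1 in every slot, and ignore pairs with y_{p,t} = 0.

We want nearby broadcasts of a page to be strongly negatively correlated, without creating positive correlation between distant ones. Rounding of this kind originates in [4]. We combine the random windows of [9] with a simplified form of Harris's correlated exponential clocks [10]. Fix an integer q ≥ 2.

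> **Algorithm: CLUSTER-ROUND**
>
> 1. For each page p, lay out consecutive half-open segments of lengths y_{p,1}, y_{p,2}, …. Overlay a grid of spacing 1/q with a uniformly random shift. A segment containing a grid point is a *singleton cluster*. The remaining segments in each grid cell form a *cell cluster*.
> 2. Treat the clusters independently. In a singleton cluster, draw ξ_{p,t} uniformly from [0,1]. In a cell cluster, mark at most one slot, marking t with probability qy_{p,t}. Then independently draw ξ_{p,t} uniformly from [0, qy_{p,t}] if t is marked, and from (qy_{p,t}, 1] otherwise.
> 3. In slot t, broadcast the page minimizing −ln(1−ξ_{p,t})/y_{p,t}.

**Lemma 3.** *Fix the grids. For each cluster Γ of page p(j), let Y_Γ be the total length of its segments whose slots lie in I_j. Then j is missed with probability at most*

$$\prod_\Gamma \exp\left(-Y_\Gamma-\tfrac12(1-e^{-q})^2Y_\Gamma^2\right).$$

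**Proof.** Write p = p(j) and y_t = y_{p,t}. Every ξ is uniform, so the clocks in one slot are independent exponentials whose rates sum to 1. Given ξ_{p,t}, page p therefore wins slot t with probability f_t = (1−ξ_{p,t})^{1/y_t−1}, and E f_t = y_t.

The ξ-variables of the other pages are NA by Section 2.3. Given those of p, the event that p loses slot t is non-increasing in the other variables of that slot. Thus j is missed with probability at most E ∏_{t∈I_j}(1−f_t). This expectation factors over the clusters.

A singleton cluster contributes 1−y_t ≤ exp(−y_t−y_t²/2).

In a cell cluster, let

$$\beta_t=\mathrm E[f_t\mid t\text{ unmarked}]=y_t(1-qy_t)^{1/y_t-1}\le e^{-q}y_t.$$

The inequality holds because, for q ≥ 2,

$$-(1/y-1)\ln(1-qy)=q+\sum_{n\ge1}(qy)^n\left(\frac q{n+1}-\frac1n\right)\ge q.$$

Since E f_t = y_t, we have qy_t(E[f_t | t marked] − β_t) = y_t − β_t. Conditioning on the mark shows that the cluster contributes

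$$\prod_t(1-\beta_t)\cdot\Big(1-\sum_t\frac{y_t-\beta_t}{1-\beta_t}\Big)\le e^{-\sum_t\beta_t}(1-z)\le e^{-Y_\Gamma-z^2/2}.$$

Here t ranges over the cluster's slots in I_j, and z = Σ_t(y_t−β_t) ≥ (1−e^{−q})Y_Γ. □

Now take the first x_j units of length among the segments of I_j, assuming x_j > 0. They form at most k intervals. An interval of whole segments containing g grid points meets at most 2g+1 clusters, and the one possibly partial segment adds at most one more. So the number n of clusters met satisfies E n ≤ k+2q+1.

By Lemma 3 and Cauchy–Schwarz, the probability of missing j, given the grids, is at most exp(−x_j − (1−e^{−q})²x_j²/(2n)). This bound is increasing and concave in n ≥ 1. Put c = (1−e^{−q})²/(2k+4q+2). Jensen's inequality gives

$$\Pr[j\text{ is satisfied}]\ge1-e^{-x_j-cx_j^2}\ge(1-e^{-1-c})x_j.$$

The last step uses the concavity of 1−e^{−x−cx²} on [0,1] for c ≤ 1/2. We have proved the following.

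**Theorem 1.** *For every integer q ≥ 2, k-modal MAX-PFT has a randomized polynomial-time algorithm whose expected profit is at least*

$$1-\exp\Big(-1-\frac{(1-e^{-q})^2}{2k+4q+2}\Big)$$

*times the LP optimum. For q = ⌈ln k⌉+2, this factor is 1−1/e+1/(2ek)−O((log k)/k²) as k → ∞.*

The term 1/(2ek) is best possible for this LP. Take k pages and T slots. For each page and each k-tuple of slots, create a unit request accepting those slots. As T → ∞, the solution y = 1/k fully covers almost all requests. A page broadcast in a fraction f of the slots satisfies a fraction 1−(1−f)^k of its requests. By concavity, no schedule satisfies a fraction greater than 1−(1−1/k)^k = 1−1/e+1/(2ek)+O(1/k²).

### 3.2 Online Algorithms

From now on, each I_j is a single interval [a_j, d_j]. We build a deterministic fractional schedule and then apply Lemma 2. The plan is to make requests that we serve and OPT misses pay for requests that OPT serves and we miss.

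Fix an integer h ≥ 1. The schedule has two parts.

**The eager part** keeps too many valuable pages from falling due together. Its density test resembles the one used in speed scaling [18].

The *residual* of j is r_j = w_j·max(0, 1−z_j), where z_j is the eager service given so far to p(j) within I_j. During slot t, for d ≥ t, let U_p(d) be the current total residual of the requests for p with a_j ≤ t ≤ d_j ≤ d.

A *level* is an integer power of 2, possibly with a negative exponent. For a level ω, the *(ω,d)-crowd* is the set {p : U_p(d) ≥ ω}. It is *c-dense* if it has at least c(d−t+1) pages. A *round* on this crowd divides one unit of service equally among its pages. We call ω the level of the round and d its *horizon*.

**The lazy part** simulates schedules V_h, …, V_0, where V_i has speed m_i = 2048·2^i. Let R_i be the set of requests satisfied by V_i. Each schedule reacts to expired requests that the next faster one managed to satisfy. The resulting doubling of service is in the spirit of multiplicative updates for online covering [5].

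> **Algorithm: EAGER-LAZY** (slot t)
>
> 1. Let g_t = max_{p,d} U_p(d). Give one unit of eager service to a page attaining this maximum.
> 2. For each level ω ∈ (2^{−h}g_t, g_t], repeat 256 times: if some (ω,d)-crowd is 2-dense, perform a round on the one with least d.
> 3. Repeat 4096h times: if some crowd is 20-dense, perform a round on such a crowd of the largest level.
> 4. V_h follows MAPF. It broadcasts the m_h pages with the greatest weight of live requests that it has not yet satisfied.
> 5. For i = h−1, …, 0, do the following. The *bid* of p is the total residual of the requests j ∈ R_{i+1} for p such that d_j ≤ t and V_i did not broadcast p in [a_j, t−1]. V_i broadcasts the m_i pages with the highest positive bids, or all such pages if there are fewer.
> 6. For every i and every page p broadcast by V_i in this slot, add 2^{−i} to y_{p,t}, on top of the eager service.

Step 5 is online: when d_j ≤ t, the residual of j and its membership in R_{i+1} are already final. The load is at most

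$$1+256h+4096h+2048(h+1)\le8500h.$$

**Theorem 2.** *For every integer h ≥ 1, unimodal MAX-PFT has a randomized 17000h-speed online algorithm whose expected profit on every fixed instance is at least (1−15·2^{−h})OPT.*

**Corollary 1.** *For 0 < ε ≤ 1/2, weighted MAX-THP has a randomized O(log(1/ε))-speed (1+ε)-competitive algorithm.*

Let O be the set of requests satisfied by OPT, and let N be the rest. For j ∈ O, fix a slot o_j ∈ I_j in which OPT broadcasts p(j). Define the *surplus* and the *deficit* by

$$S=\sum_{j\in N}w_jx_j,\qquad D=\sum_{j\in O}w_j(1-x_j).$$

Then OPT − F = D − S.

Write r(X) for the total final residual of a set X of requests. Let λ_t be the largest level that has a 20-dense crowd after Step 3 of slot t, or 0 if there is none. Put Λ = Σ_t λ_t. The analysis rests on three bounds:

$$
\begin{aligned}
w(O\setminus R_h)&\le (2^{-h}\mathrm{OPT}+S)/2048 &&\text{[Lemma 4]}\\
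r\big((O\cap R_{i+1})\setminus R_i\big)&\le 262\,w(N\cap R_{i+1})/m_i+175\Lambda &&\text{[Lemma 5]}\\
4096\,h\Lambda&\le 10S+320\cdot2^{-h}F &&\text{[Lemma 7]}
\end{aligned}
$$

**Proof of Theorem 2.** Requests in R_0 are fully covered, and w_j(1−x_j) ≤ r_j for every j. Hence

$$D\le w(O\setminus R_h)+\sum_{i<h}r\big((O\cap R_{i+1})\setminus R_i\big).$$

If κ is the least index with j ∈ R_κ, then x_j ≥ 2^{−κ}, while Σ_{i≥κ−1} 2^{−i} = 4·2^{−κ}. It follows that Σ_{i<h} w(N∩R_{i+1})/m_i ≤ S/512. The three bounds now give

$$D\le\Big(\frac1{2048}+\frac{262}{512}+\frac{1750}{4096}\Big)S+2^{-h}\Big(\frac{\mathrm{OPT}}{2048}+\frac{56000}{4096}F\Big)\le S+14\cdot2^{-h}\max(F,\mathrm{OPT}).$$

So F ≥ (1−14·2^{−h})OPT. Apply Lemma 2 with σ = 8500h, for which e^{−σ/3} ≤ 2^{−h}. □

#### 3.2.1 The Lazy Part

The first lemma is the greedy argument of [7].

**Lemma 4.** *w(O∖R_h) ≤ (2^{−h}OPT + S)/2048.*

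**Proof.** Consider the requests of O∖R_h with o_j = t. If there are any, V_h passed over their page in slot t. Each of its m_h broadcasts in that slot therefore gained at least their total weight. Summing over t gives w(O∖R_h) ≤ w(R_h)/m_h. Every request in R_h has coverage at least 2^{−h}, so w(R_h) ≤ OPT + 2^h S. □

**Lemma 5.** *Fix i < h. Let L = (O∩R_{i+1})∖R_i and A = w(N∩R_{i+1}). Then r(L) ≤ 262A/m_i + 175Λ.*

**Proof.** Let θ_t be the m_i-th highest bid for V_i in slot t, or 0 if fewer than m_i bids are positive.

For j ∈ R_{i+1}, let τ_j be the first slot at or after a_j in which V_i broadcasts p(j). Put τ_j = ∞ if there is none. The *bundle* (p,τ) consists of the requests j ∈ R_{i+1} for p with d_j ≤ τ_j = τ. Bundles are disjoint and cover L. The definition of a bid gives two facts.

- **(B1)** If V_i broadcasts p in slot τ, its bid is the residual of the bundle (p,τ).
- **(B2)** For t < τ, the requests of (p,τ) with d_j ≤ t have total residual at most θ_t. Indeed, if there are any, they all count towards a bid that loses in slot t.

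Put μ_t = max(θ_t, 2λ_t) and Q = Σ_t μ_t. For real v > 0, let T_v = {t : μ_t ≥ v}, so that ∫|T_v| dv = Q.

*Counting heavy bundles.* Let Z = (u,e] be a maximal interval of T_v. Call a bundle (p,τ) *heavy for Z* if τ > u and its requests in O with d_j ≤ e have total residual at least 2v. We claim that at most 41|Z| bundles are heavy for Z.

At most |Z| bundles contain a request with o_j ∈ Z. This is because o_j determines the page, and τ is the first broadcast of that page by V_i at or after o_j.

In any other heavy bundle, the requests in O with d_j ≤ e have a_j ≤ o_j ≤ u. In particular u ≥ 1, and μ_u < v. By (B2), those with d_j ≤ u contribute less than v. The others have a_j ≤ u < d_j ≤ e, so U_p(e) > v at the end of slot u.

There is a level in (λ_u, v]. By the definition of λ_u, fewer than 20(|Z|+1) ≤ 40|Z| pages have U_p(e) > v at that time. Each accounts for at most one of these bundles, since τ must be its first broadcast by V_i after u. This proves the claim.

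*Bounding the loss by Q.* Suppose that the requests of L in a bundle (p,τ) have residual at least 2v. Their latest deadline d is less than τ, so θ_d ≥ 2v by (B2). The bundle is then heavy for the interval of T_v containing d. There are thus at most 41|T_v| such bundles. Integrating over the threshold 2v gives r(L) ≤ 82Q.

*Bounding Q.* If θ_t ≥ 3v, then (B1) gives m_i bundles with τ = t and residual at least 3v. Each is either heavy for the interval of T_v containing t, or has residual more than v in N. Hence at least

$$m_i\,|\{t:\theta_t\ge3v\}|-41|T_v|$$

bundles have residual more than v in N. Integrating over v gives A ≥ (m_i/3)Σ_t θ_t − 41Q. Therefore

$$Q\le\sum_t\theta_t+2\Lambda\le \frac{3A}{m_i}+\frac{123}{2048}Q+2\Lambda.$$

Solving for Q and using r(L) ≤ 82Q proves the lemma. □

#### 3.2.2 The Eager Part

It remains to bound Λ. In this subsection, residuals take their current values. They never increase.

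Consider a round in slot t with horizon d. A page p of its crowd is *ω-stale* if, just before the round, the requests j ∈ O with o_j ≤ t contribute at least ω to U_p(d). The *gain* of a round is the decrease it causes in the total residual of N. The gains of all rounds sum to at most S.

Suppose the round has level 2ω, its crowd is c-dense, and a fraction ψ of the crowd is ω-stale. OPT broadcasts at most a fraction 1/c of the crowd during (t,d]. If a page of the crowd is neither ω-stale nor broadcast by OPT in (t,d], then N contributes more than ω to its U_p(d). Service of amount f ≤ 1 removes at least a fraction f of each live residual of a page. Hence

$$\text{gain}\ \ge\ \omega\,(1-1/c-\psi).\tag{1}$$

Note that ψ is also the amount of service the round gives to ω-stale pages.

For e ≥ t, call slot t *(ω,e)-crowded* if some (ω,d)-crowd with d ≤ e is 2-dense at the end of Step 2 of slot t. Slot 0 is never crowded. A round in slot t with horizon d is *inside* an interval Z if [t,d] ⊆ Z.

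**Lemma 6.** *Let Z = (u,e] be a non-empty interval such that u is not (ω,e)-crowded. At most 5|Z| pages are ever ω-stale in rounds inside Z. These rounds give at most 8|Z| service to ω-stale pages.*

**Proof.** For each page, divide Z into *epochs* by cutting just before each slot in which OPT broadcasts that page. Over all pages, at most |Z| epochs begin with such a broadcast. Each page has at most one other epoch, its initial one.

Suppose p is ω-stale in its initial epoch. The requests responsible have a_j ≤ o_j ≤ u < d_j ≤ e. Thus u ≥ 1 and U_p(e) ≥ ω at the end of Step 2 of slot u. Fewer than 2(|Z|+1) ≤ 4|Z| pages have this property. So staleness occurs in at most 5|Z| epochs.

In any epoch, the requests responsible for staleness in a round arrived by the epoch's first slot and are still live. They have therefore received all eager service given to their page so far in the epoch. Their residual is positive, so that service is less than 1. The round adds at most 1/2. Each of the 5|Z| epochs thus contributes at most 3/2. □

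**Lemma 7.** *4096hΛ ≤ 10S + 320·2^{−h}F.*

**Proof.** Call an interval [a,e] *ω-congested* if, in each of its prefixes, at least half of the slots are (ω,e)-crowded. Being crowded is preserved when e increases or ω decreases. Consequently, the union of two overlapping ω-congested intervals is ω-congested.

Call the maximal ω-congested intervals *ω-zones*. They are disjoint, and each 2ω-zone lies in an ω-zone. By maximality, the slot preceding an ω-zone [a,e] is not (ω,e)-crowded. So Lemma 6 applies to every ω-zone.

Let n_ω be the total length of the ω-zones, and put M = Σ_ω ω n_ω. Consider, for all ω, the rounds of level 2ω that lie inside an ω-zone. Summing over these rounds, Lemma 6 gives

$$\sum\omega\psi\le8M.\tag{2}$$

*Step 2 pays for M.* Let B_ω be the set of slots that lie in an ω-zone [a,e] and are (ω,e)-crowded. Then n_ω ≤ 2|B_ω|. Let π_t be the largest level ω with t ∈ B_ω, or 0 if there is none. Summing a geometric series gives M ≤ 4Σ_t π_t.

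Step 1 removes residual g_t in slot t, so Σ_t g_t ≤ F. The slots with π_t ≤ 2^{−h}g_t therefore contribute at most 2^{−h}F to Σ_t π_t.

Take any other slot t and write π_t = 2ω. At the end of Step 2 there is a 2-dense crowd of level 2ω whose horizon lies in the 2ω-zone of t. In particular 2ω ≤ g_t, so Step 2 processed this level. That crowd was 2-dense throughout Step 2, and Step 2 always chooses the least horizon. Hence all 256 rounds of this level took place, and they lie inside an ω-zone.

Apply (1) with c = 2 to all these rounds, and use (2):

$$S\ge64\,(M/4-2^{-h}F)-8M.$$

Equivalently,

$$8M\le S+64\cdot2^{-h}F.\tag{3}$$

*Step 3 pays for Λ.* Take a round of Step 3 with level 2ω, slot t and horizon d. Put ℓ = d−t+1. If ψ < 1/2, then (1) with c = 20 shows that its gain is at least 2ω/5.

If ψ ≥ 1/2, then at least 10ℓ pages are ω-stale. Let u be the last slot before t that is not (ω,d)-crowded. Lemma 6 applied to Z = (u,d] gives |Z| ≥ 2ℓ. The first |Z|−ℓ ≥ |Z|/2 slots of Z are all (ω,d)-crowded, so Z is ω-congested. The round therefore lies inside an ω-zone. It is counted in (2), and by (1) its gain is at least 2ω/5 − ωψ.

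If λ_t > 0, then all 4096h rounds of Step 3 took place in slot t, each with level at least λ_t. Summing their gains gives

$$S\ge 4096\,h\Lambda/5-8M.$$

Together with (3), this proves the lemma. □

## 4 Lower Bounds for Online Algorithms

Chekuri et al. [7, Theorem 6] showed that their analysis of MAPF is tight. We extend this to all deterministic algorithms, and then give a lower bound for randomized ones. Both proofs use the following MAX-THP instances with unit weights.

Fix integers b ≥ 3 and m, K, n ≥ 1. The pages are the integers p ∈ [1,n] that are not divisible by b. Each page receives between 1 and K *batches* of m requests.

Put δ_i = (m+1)^{K−i}. Batch i of page p has an integer offset v_i, where v_1 = 0. It arrives by slot p+b^{v_i}+1, and its deadlines are

$$p+b^{\,v_i+q\delta_i},\qquad q=1,\dots,m.$$

The first batch arrives in slot p. The adversary chooses an index q_i ∈ [1,m] for batch i. If another batch follows, its offset is v_{i+1} = v_i + q_iδ_i. The requests of batch i with index above q_i are *late*, and the others are *early*.

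Since mΣ_{l>i} δ_l = δ_i − 1, all deadlines are at most T = n + b^{(m+1)^K}. Thus T/n → 1 as n → ∞.

**Lemma 8.** *Some 1-speed schedule satisfies all late requests and the entire last batch of every page.*

**Proof.** Let v be the offset of the last batch of p, and put J_p = (p+b^v, p+b^{v+1}]. All batches of p have arrived by the first slot of J_p. For every earlier batch i, we have v+1 ≤ v_{i+1}+δ_i. So a broadcast anywhere in J_p satisfies all the stated requests for p.

By Hall's theorem, it suffices to show that an interval [α,β] of ℓ slots contains at most ℓ of the ranges J_p. Containment implies (b−1)b^v ≤ ℓ, and hence

$$\alpha-1-\frac{\ell}{b-1}\le p\le\beta-b.$$

At most ℓb/(b−1) − (b−1) consecutive integers satisfy these inequalities. At most ℓ − (b−1)²/b + 1 ≤ ℓ of them are pages. □

**Theorem 3.** *For every integer s ≥ 1 and every ε > 0, no deterministic s-speed online algorithm for MAX-THP is (1+1/s−ε)-competitive.*

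**Proof.** Take b = K = m > 2s+1. The algorithm *hits* a batch when it first satisfies one of its requests. If it hits batch i in slot t, let q_i be the least index whose deadline is at least t. If i < K, release the next batch in slot t+1. A batch that is never hit is the last for its page.

A hit satisfies the late requests of its batch and exactly one early request. There are at most sT hits, so the algorithm earns ALG ≤ msT. At most sT/m pages are hit K times. For every other page, the algorithm misses the whole last batch. By Lemma 8,

$$\mathrm{OPT}-\mathrm{ALG}\ge m\big((1-1/m)n-sT/m\big)-sT=(m-1)n-2sT.$$

Letting n → ∞ shows that the ratio is at least 1 + (m−1−2s)/(ms). Now let m → ∞. □

**Theorem 4.** *Every randomized s-speed online algorithm for MAX-THP has an instance with OPT > 0 on which its expected profit is at most (1−16^{−s}/3)OPT.*

**Proof.** Take b = 3 and m = 4s. Draw all indices independently in advance, with Pr[q_i ≥ l] = 2^{1−l} for 1 ≤ l ≤ m. Batch i is the last for its page if q_i = m or i = K. Otherwise the next batch arrives in the slot after the deadline with index q_i.

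Consider a broadcast of p in slot t, and let i be the current batch of p. The early requests of previous batches have expired. If the current batch has expired too, the broadcast satisfies no early request. Otherwise, let l be the least index of batch i whose deadline is at least t.

If i < K, the history reveals only that q_i ≥ l. If i = K, it reveals nothing about q_i. In both cases, the broadcast satisfies at most 1+1/2+1/4+… = 2 early requests in expectation. The algorithm therefore satisfies at most 2sT early requests in expectation.

Let n′ ≥ 2n/3 be the number of pages. With probability 1−(1−2^{1−m})^K, the last batch of a page consists of m early requests. Choose K and then n sufficiently large. Lemma 8 gives

$$\mathrm E[\mathrm{OPT}-\mathrm{ALG}]\ge4s\big(1-(1-2^{1-m})^K\big)n'-2sT\ge\tfrac23sn'.$$

A page receives at most 2^{m−1} batches in expectation, so E[OPT] ≤ 2s·16^s n′. Thus E[ALG] ≤ (1−16^{−s}/3)E[OPT], and some fixed instance satisfies the claimed bound. □

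## 5 Conclusions

For unimodal profits, randomization reduces the speed needed for a (1+ε)-competitive schedule from ⌈1/ε⌉ to Θ(log(1/ε)). We do not know whether this holds for arbitrary profit functions, or what the best randomized ratio is at small speeds such as s = 2. Offline, the exact approximability for any fixed number of peaks remains open.

## A Offline Throughput Maximization: A Hardness Result

**Theorem 5.** *Unless P = NP, offline MAX-THP with unit weights and unit speed has no PTAS.*

**Proof.** We use Petrank's theorem [17]: there are constants B ≥ 2 and γ > 0 for which the following problem is NP-hard. Given triples in X×Y×Z, where |X| = |Y| = |Z| = n and each element lies in between 1 and B triples, distinguish whether there are n disjoint triples or at most (1−γ)n. Duplicate triples so that each z ∈ Z lies in exactly B. Our use of dummy slots follows the dummy jobs of [16].

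Create, in this order, one slot for each x ∈ X, a block of B−1 dummy slots for each z ∈ Z, and one slot for each y ∈ Y. Each triple (x,y,z) is a page. It has a one-slot request at x, at y, and at each slot of the block of z. Call these its *own* slots. It also has two long requests, one from x to the end of the block and one from the start of the block to y. Put W = (B+1)n + 2Bn.

Suppose there are n disjoint triples. Broadcast each of them at its x and y, and broadcast the other triples in their blocks. This satisfies one short request per slot and all long requests, for a value of W.

Conversely, take a schedule of value W−Δ. Each slot satisfies at most one short request. So the number of broadcasts outside own slots, plus the number of missed long requests, is at most Δ. For each z, choose a triple containing z that is not broadcast in the block of z. All but at most Δ of the chosen triples use only their own slots and have both long requests satisfied. Each of these occupies both its x and its y, so they are disjoint.

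It is therefore NP-hard to distinguish value W from value at most W−γn = (1−γ/(3B+1))W. □
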